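# Learning from Positive and Unlabeled Data When the Annotation Process Is Smoother than the Concept

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning from Positive and Unlabeled data (LePU), the data reveal only the product of the class posterior $t$ and the probability $s$ that a positive example is annotated. Shajarisales, Spirtes and Zhang proposed to separate the two by assuming that $s$ is smoother than $t$. They proved identifiability for two parametric families and suggested that the parametric form of $t$ could be removed. We show that neither function needs one. Let the score of $t$ be drawn from a random series prior, for instance any continuous stationary Gaussian process, and let $s$ be any positive function of Hölder smoothness $\alpha$. Then $s$ and $t$ are almost surely identifiable if and only if $t$ is nowhere of smoothness $\alpha$. No anchor points are needed. The link may be an unknown analytic function, and the annotator may produce false positives at an unknown smooth rate. We also determine the minimax exponent for estimating $t$ when its logit is a Gaussian process of smoothness $\beta<\alpha$ with known covariance. In an explicit range of $\alpha$, $\beta$ and the dimension, the annotated positive examples alone attain the exponent of fully supervised learning.

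## 1 Introduction

Can a learner who sees only the examples that somebody chose to point out tell the concept apart from the habits of the person pointing? At first sight it cannot. A region with few annotated examples may contain few positive ones, or the annotator may simply have neglected it.

To state the problem, let $X$ be an instance and $y\in\{0,1\}$ its class, and let $l=1$ when an expert annotates the instance as positive. We observe $n$ independent copies of $(X,l)$. Write

$$t(x)=P(y=1\mid X=x),\qquad s(x)=P(l=1\mid X=x,y=1),\qquad h(x)=P(l=1\mid X=x).$$

If only positive examples are annotated, then $h=st$. The data determine $h$, and we want $t$.

Species records are a typical case. The chance that a species lives at a site depends on soil, shade and moisture, which vary at all scales. The chance that its presence is reported depends on things such as distance from a town, which vary gradually. Shajarisales et al. (2020) made this kind of contrast the central assumption of their work: the annotation process is smoother than the class posterior. Their theorems, however, rest on particular formulas for $s$ and $t$, and smoothness is used only to decide which of two fitted sigmoids is which. Their paper leaves two questions. Does identifiability survive without a parametric form? And can a learner in this setting do about as well as one who sees the classes?

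We answer both, with smoothness measured by Hölder order. Theorem 1 shows that the smoothness assumption is necessary and sufficient for almost sure identifiability under a large class of nonparametric priors. Theorem 3 gives the minimax exponent for Gaussian priors and shows exactly when it equals the supervised one.

## 2 Related Work

The standard analysis of LePU, due to Elkan and Noto (2008), uses two assumptions.

**Assumption 1 (No false positives).** The rate $a(x)=P(l=1\mid X=x,y=0)$ is zero.

**Assumption 2 (Selected completely at random).** The function $s$ is constant.

Even these determine $t$ only up to a factor (Ward et al., 2009). The factor is usually fixed by irreducibility or an anchor condition, which amounts to $\sup t=1$ (Blanchard et al., 2010). The Gaussian process method of Bourazas et al. (2026) also uses an anchor condition. Li et al. (2026) keep Assumption 2 and replace the anchor by block additivity of the log density ratio.

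Without Assumption 2, existing guarantees require other information about $s$. It is known (Coudray et al., 2023), depends on only some features (Bekker et al., 2019), orders instances as $t$ does (Kato et al., 2019), or is parametric together with $t$ (Shajarisales et al., 2020; Furmańczyk et al., 2023). Gerych et al. (2022) obtain identifiability when the classes do not overlap or $s$ is tied to $t$, and show that it fails under the usual weaker conditions. Without either assumption one has instance-dependent label noise, for which worst-case impossibility results are known (Liu et al., 2023; Im and Grigas, 2023).

Several ideas used here come from elsewhere.

- The local amplitude of a Gaussian process can be read from one path (Baxter, 1956; Anderes and Chatterjee, 2009), and its local oscillation is deterministic (Itô and Nisio, 1968b).
- Roughness of an *observed* covariate can identify its effect under spatial confounding (Paciorek, 2010; Datta and Stein, 2025; Huang, 2026). In LePU neither factor is observed.
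- Our estimator resembles volatility estimation from noisy prices (Hoffmann et al., 2012). It uses sample splitting as in the estimation of quadratic functionals (Bickel and Ritov, 1988; Robins et al., 2008).

To our knowledge, it has not been shown before that a smoothness gap identifies the LePU model, and the resulting rates are new.

## 3 Encoding Smoothness in Learning

The instance space $\mathcal X$ is an open subset of $\mathbb R^d$ or the torus $\mathbb T^d$, and $X$ has full support. Allowing false positives, we have

$$h=a+(s-a)\,t .\tag{1}$$

Fix $\alpha>0$. A function is $C^\alpha$ if its derivatives of order $\lceil\alpha\rceil-1$ are locally Hölder with exponent $\alpha-\lceil\alpha\rceil+1$. Thus $C^1$ means locally Lipschitz, and we let $C^0$ mean continuous. A function is *nowhere $C^\alpha$* if it is $C^\alpha$ on no ball.

**Assumption 3 (Smoothness).** The functions $a$ and $s$ are $C^\alpha$, and $t$ is nowhere $C^\alpha$.

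This cannot identify *every* $t$. If $a=0$ and $s\le 1/2$, then $(s,t)$ and $(2s,t/2)$ give the same data and have the same smoothness. We therefore look for generic identifiability, as Shajarisales et al. (2020) do for their psychometric model. A function space has no Lebesgue measure, so "almost every" will refer to a prior on the score of $t$. We put no prior on the annotator, who may depend on $t$ in any way.

## 4 Modeling and Exploiting Roughness

Suppose that $a=0$ and $t=\sigma(f)$, where $\sigma(z)=1/(1+e^{-z})$. Over short distances the increments of $s$ are negligible beside those of $f$, so

$$\Delta\log h\approx(1-t)\,\Delta f .$$

The annotator changes the level of $h$, but not the relative size of its fine fluctuations. A second explanation $\tilde s\,\sigma(\tilde f)$ of the same data must therefore have $\Delta\tilde f\approx\rho\,\Delta f$, where $\rho=(1-t)/(1-\tilde t)$. A zero–one law makes $\rho$ deterministic. But wherever $s\ne\tilde s$, the function $\rho$ inherits the random roughness of $t$. The proofs make this conflict precise.

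### 4.1 Series Priors

A *series prior* is the law of a series

$$W=\sum_{i\ge1}\xi_ie_i$$

that converges locally uniformly with probability one. The $e_i$ are fixed $C^\alpha$ functions. The $\xi_i$ are independent, symmetric and log-concave, for example Gaussian, uniform or Laplace. The prior is *rough* if $W$ is almost surely nowhere $C^\alpha$.

The class contains Fourier and smooth wavelet priors, and convergent infinite sums of smooth neurons with independent output weights. It also contains every centered continuous stationary Gaussian process. Indeed, band-limited functions are dense in the reproducing kernel space of such a process, and the expansion in an orthonormal basis of them converges locally uniformly (Itô and Nisio, 1968a). A Matérn process of smoothness $\beta<\alpha$ is rough.

### 4.2 Two Families of Models

**The general model.** A *link* is a real-analytic bijection $G:\mathbb R\to(0,1)$ with positive derivative, such as the logistic or probit link. For a set $T$ of continuous functions, $\mathcal M(T)$ consists of all triples $(a,s,t)$ with

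$$t=G(\nu+\tau W),\qquad W\in T,\qquad a,s,\nu,\tau\in C^\alpha,\qquad 0\le a<s\le1,\qquad \tau>0,$$

for some link $G$. The link, the trend $\nu$ and the amplitude $\tau$ are all unknown. Assumption 3 holds exactly when $W$ is nowhere $C^\alpha$.

**The Gaussian model.** For rates we take $\mathcal X=\mathbb T^d$, $a=0$, $0<\beta<\alpha$ and $L\ge1$. Let $t=\sigma(f)$, where

$$f=\sum_{k\in\mathbb Z^d}\sqrt{\mu_k}\,\xi_ke_k,\qquad \mu_k=\mu_{-k},\qquad L^{-1}\le\mu_k(1+|k|)^{2\beta+d}\le L .$$

Here $(e_k)$ is the real orthonormal trigonometric basis and the $\xi_k$ are independent standard normal variables. So $f$ is stationary of smoothness $\beta$. The density $p$ of $X$ and the function $s$ are unknown, with $(p,s)$ in the class

$$\mathcal A=\{(p,s):\ s\le1,\ \|\log p\|_{C^\alpha}\le L,\ \|\log s\|_{C^\alpha}\le L\}.$$

In this model $\sup t<1$ almost surely, so the anchor condition fails.

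### 4.3 Identifiability

**Theorem 1 (Identifiability).**

1. *For every countable family of rough series priors there is a Borel set $T$, of probability one under each of them, such that $\mathcal M(T)$ is identifiable: two triples in $\mathcal M(T)$ with the same $h$ are equal.*
2. *If a series prior is not rough, then for almost every $W$, every triple in $\mathcal M(\{W\})$ has the same $h$ as another triple in $\mathcal M(\{W\})$ with the same $a$, the same link and a different $t$.*

The learner need not know which prior in the family generated the data. One set $T$ serves, for example, all Matérn processes with rational range and rational smoothness below $\alpha$.

**Corollary 2.** *The set $T$ can be chosen so that the following hold within $\mathcal M(T)$.*

1. *If $a=0$, the law of the annotated examples and the law of $X$ determine $t$ and $P(y=1)$. Thus the case-control scheme is identifiable too.*
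2. *If $a=0$ and $X$ has an unknown positive $C^\alpha$ density, the law of the annotated examples alone determines $t$.*
3. *If $\mathcal X=\mathbb T^d$ and the link is known, there is an estimator that converges uniformly to $(a,s,t)$ almost surely, for every triple and every law of $X$ with full support.*

The proofs are in Appendix A.1.

## 5 Algorithm

We now construct an estimator for the Gaussian model. Define

$$q=\max\Big\{\frac2d+\frac1\alpha,\ \frac1{\alpha-\beta}\Big\},\qquad \kappa=\max\Big\{2+\frac d\beta,\ \ 1+\frac d{2\alpha}+\Big(2\beta+\frac d2\Big)q\Big\}.\tag{2}$$

The target accuracy and three length scales are

$$\epsilon=n^{-1/\kappa},\qquad \delta_0=\epsilon^{1/\beta},\qquad r=1/\lceil\epsilon^{-1/\alpha}\rceil,\qquad \delta=\epsilon^q .$$

Partition the torus into cubes $Q$ of side $r$, and put $b=\exp(-(\log n)^{0.7})$.

Fix an integer $m>\alpha+d+d\beta q$ and even smooth functions $K$ and $\psi\neq0$ supported in the unit ball. We require $\int K=1$, $\int\psi=0$, and that the moments of orders $1,\dots,m-1$ of both vanish. Write $K_\varrho=\varrho^{-d}K(\cdot/\varrho)$, and likewise $\psi_\varrho$. The energy of the prior at scale $\varrho$ is $V_\varrho=E(\psi_\varrho*f)(0)^2$.

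Annotated examples have intensity $\lambda=wt$, where $w=ps$. A candidate $w'$ implies the score $\operatorname{logit}(\lambda/w')$. We choose the candidate whose score has the correct energy at scale $\delta$ in every cube. This scale may be too fine for $\lambda$ itself to be resolved, so we estimate energy by multiplying independent noisy measurements.

Let $\mathcal W$ be a finite $\epsilon$-net of $\{w':\|\log w'\|_{C^\alpha}\le2L\}$ in the uniform norm. Let $w'_Q$ be the Taylor polynomial of $w'$ of degree $\lceil\alpha\rceil-1$ at the center of $Q$, with coefficients rounded to multiples of $\epsilon$.

**Algorithm 1 (Energy matching).**

1. *Split the data.* Form batches $0,\dots,2B$ of equal size $n_0$, where $B=\lceil\log^2n\rceil$. Let $\Lambda_i$ put mass $1/n_0$ on each annotated example of batch $i$.
2. *Estimate the intensity.* Put $\hat\lambda=K_{\delta_0}*\Lambda_0$. Call $w'\in\mathcal W$ admissible if $b\le\hat\lambda/w'\le1-b$. If there is no admissible candidate, return $1/2$.
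3. *Estimate the energies.* Define the linearized scores
$$M_i(w')=\operatorname{logit}(\hat\lambda/w')\,dx+\Big(\frac1{\hat\lambda}+\frac1{w'-\hat\lambda}\Big)(\Lambda_i-\hat\lambda\,dx),$$
and, for admissible $w'$, put
$$\hat E_Q(w')=\operatorname*{median}_{1\le i\le B}\ \operatorname{avg}_Q\Big[\big(\psi_\delta*M_{2i-1}(w'_Q)\big)\big(\psi_\delta*M_{2i}(w'_Q)\big)\Big].$$
4. *Return the classifier.* Let $\hat w$ minimize $\max_Q|\hat E_Q(w')-V_\delta|$ over admissible candidates. Return $\hat t=\hat\lambda/\hat w$.

The algorithm never looks at an unlabeled instance.

## 6 Statistical Results

### 6.1 The Minimax Rate

Define

$$\mathcal R_n=\inf_{\hat t}\ E_f\sup_{(p,s)\in\mathcal A}E\big[\|\hat t-t\|_2^2\mid f\big].$$

The infimum is over all estimators, which may use all of the data and know the prior. The supremum is inside the first expectation, so the annotator is chosen after the concept.

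**Theorem 3 (Minimax rate).** *For all $d\ge1$ and $0<\beta<\alpha$,*

$$\mathcal R_n=n^{-2/\kappa+o(1)},$$

*with $\kappa$ given by (2). Algorithm 1 attains this rate, even with $\|\cdot\|_\infty$ in place of $\|\cdot\|_2$.*

The classifier $\mathbf 1\{\hat t>1/2\}$ differs from the Bayes classifier only where $|t-1/2|\le\|\hat t-t\|_\infty$. Since $t(x)$ has a bounded density near $1/2$, the high-probability bound in Appendix A.3 shows that its expected excess risk is also at most $n^{-2/\kappa+o(1)}$.

Algorithm 1 uses the covariance only through the number $V_\delta$. A polynomial rate is possible without it.

**Theorem 4 (Unknown covariance).** *In step 4, treat $V_\delta$ as a free variable and minimize over it too. The resulting estimator depends only on $d,\alpha,\beta,L$. For some $c=c(d,\alpha,\beta)>0$ and all large $n$, it satisfies $E_f\sup_{\mathcal A}E[\|\hat t-t\|_\infty^2\mid f]\le n^{-c}$.*

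The proofs are in Appendices A.2–A.4.

### 6.2 Comparison with the Supervised Learner

A learner who sees every class has risk $n^{-2\beta/(2\beta+d)+o(1)}$, the classical nonparametric rate (Stone, 1982). This corresponds to the first entry of $\kappa$. Hence LePU loses nothing in the exponent **if and only if**

$$\frac d{2\alpha}+\Big(2\beta+\frac d2\Big)\max\Big\{\frac2d+\frac1\alpha,\frac1{\alpha-\beta}\Big\}\le1+\frac d\beta .$$

This holds for some finite $\alpha$ exactly when $\beta<d/2$.

For example, take $d=2$ and $\beta=1/2$, the smoothness of the exponential covariance used in spatial statistics. The condition becomes $\alpha\ge1$. An arbitrary Lipschitz annotator then leaves the supervised rate $n^{-1/3+o(1)}$ unchanged, and every lower Hölder order makes it worse.

The two entries of $q$ describe two obstacles. The first is the number of fine fluctuations available in a region where $s$ is nearly polynomial. For $d=1$ and $\beta=1/2$ it gives the error $n^{-\alpha/(4\alpha+2)}$ known from volatility estimation (Hoffmann et al., 2012). The second is the annotator's ability to imitate the fluctuations of $t$. It sends $\kappa$ to infinity as the smoothness gap closes.

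## 7 Conclusion and Discussions

With smoothness read as Hölder order, the assumption of Shajarisales et al. (2020) is the exact condition for generic identifiability under series priors. It replaces Assumptions 1 and 2, anchor points, and parametric forms for both functions. In the Gaussian model its statistical price is given by (2).

The results have limits. They concern almost every concept, which Section 3 shows to be unavoidable. They complement the parametric theorems, whose linear scores are not rough. With an unknown link, the proof uses analytic continuation and gives no rate. The optimal exponent for an unknown covariance remains open. Finally, Algorithm 1 searches a large finite set, and we make no claim about its running time or empirical performance.

## Appendix A. Supplementary Material

### A.1 Proofs of Theorem 1 and Corollary 2

Any measurable property of $W$ that is unchanged by adding a $C^\alpha$ function is a tail event of $(\xi_i)$, so it has probability zero or one. We first construct a measure of local amplitude to which this applies.

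**Lemma 5.** *Let $W$ follow a rough series prior. There are a countable dense set $\mathcal D\subset\mathcal X$ and Borel seminorms $N_x:C(\mathcal X)\to[0,\infty]$, $x\in\mathcal D$, that vanish on $C^\alpha$ and almost surely satisfy the following. First, $N_x(W)=1$. Second, for every vector $\mathbf u$ of $C^\alpha$ functions and every function $\Gamma(\mathbf u,z)$ that is smooth near the range of $(\mathbf u,W)$,*

$$N_x\Big(\Gamma(\mathbf u,W)-\partial_z\Gamma\big(\mathbf u(x),W(x)\big)\,W\Big)=0.\tag{3}$$

**Proof.** It suffices to find one suitable point $x$ in any given ball. Let $j\ge0$ be the largest integer below $\alpha$ such that $W$ is almost surely $C^j$ on some fixed sub-ball, and let $x$ be the center of that sub-ball. Put $\gamma=\min(\alpha,j+1)$. By roughness, the maximality of $j$ and the zero–one law, $W$ is almost surely $C^\gamma$ on no neighborhood of $x$.

Write $\Delta_\eta F(x')=F(x'+\eta)-F(x')$. Since $j<\gamma\le j+1$, the standard difference characterization says that a continuous $F$ is $C^\gamma$ near $x$ if and only if $|\Delta_\eta^{j+1}F(x')|/|\eta|^\gamma$ is bounded for $(x',\eta)$ near $(x,0)$. By monotone convergence there are finite sets $I_i$ of pairs $(x',\eta)$, shrinking to $(x,0)$, such that

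$$c_i:=E\max_{I_i}\frac{|\Delta^{j+1}_\eta W(x')|}{|\eta|^\gamma}\to\infty .$$

Define $L_i(F)=c_i^{-1}\max_{I_i}|\Delta^{j+1}_\eta F(x')|/|\eta|^\gamma$.

The finite-dimensional laws of $W$ are log-concave. For a seminorm of a log-concave vector, the $L^2$ norm is finite and at most an absolute constant times the mean (Borell, 1974). Thus $EL_i(W)=1$ and $\sup_iEL_i(W)^2<\infty$. By Komlós (1967), an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost surely. Pass to such a subsequence of $L_i(W)$ and set

$$N_x(F)=\limsup_{M\to\infty}\frac1M\sum_{i\le M}L_i(F).$$

This vanishes on $C^\alpha$ because $c_i\to\infty$. Hence $N_x(W)$ is almost surely constant, and uniform integrability shows that the constant is $1$.

For (3), put $F=(\mathbf u,W)$. Near $x$ we have $\Delta_\eta^iF=O(|\eta|^i)$ for $i\le j$. So the Newton polynomial

$$\mathsf p(z)=\sum_{i\le j}\binom{z/|\eta|}{i}\Delta^i_\eta F(x')$$

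has bounded coefficients. It satisfies $\mathsf p(i|\eta|)=F(x'+i\eta)$ for $i\le j$, and

$$F(x'+(j+1)\eta)=\mathsf p((j+1)|\eta|)+\Delta_\eta^{j+1}F(x').$$

The difference of order $j+1$ and step $|\eta|$ of the smooth function $\Gamma\circ\mathsf p$ is $O(|\eta|^{j+1})$. Therefore, as $(x',\eta)\to(x,0)$,

$$\Delta_\eta^{j+1}[\Gamma(F)](x')=\big(\nabla\Gamma(F(x))+o(1)\big)\cdot\Delta_\eta^{j+1}F(x')+O(|\eta|^{j+1}).$$

Since $\Delta_\eta^{j+1}\mathbf u=O(|\eta|^\gamma)$, the value of $L_i$ on the function in (3) is $o(1)L_i(W)+O(1/c_i)$. Its Cesàro means tend to zero. ∎

**Proof of Theorem 1, part 1.** Fix an ordered pair of priors $(\Pi,\tilde\Pi)$ from the family, possibly equal. Take $\mathcal D$ and $N_x$ from Lemma 5 for $\Pi$.

*The sets of full measure.* By the zero–one law there are constants $\rho(x)\in[0,\infty]$ such that

$$B(\Pi,\tilde\Pi)=\{\tilde W:N_x(\tilde W)=\rho(x)\text{ for all }x\in\mathcal D\}$$

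has $\tilde\Pi$-probability one. If $\rho$ extends to a finite continuous function on $\mathcal X$, denote the extension by $\rho$ as well. In that case, for fixed $c$ and $W\sim\Pi$, both $N_x(W-c\rho)$ and $N_x(W+c\rho)$ are almost surely constant. They are equal by the symmetry of $W$, and their sum is at least $N_x(2W)=2$. So almost surely

$$N_x(W-c\rho)\ge1\qquad\text{for all }x\in\mathcal D\text{ and all rational }c.\tag{4}$$

Let $A(\Pi,\tilde\Pi)$ be a Borel set of $\Pi$-probability one on which the conclusions of Lemma 5 hold, and on which (4) holds if the extension exists.

*Two explanations differ by an affine map.* Suppose that two triples, built from $W\in A(\Pi,\tilde\Pi)$ and $\tilde W\in B(\Pi,\tilde\Pi)$, have the same $h$. Solving (1) gives $\tilde W=\Gamma(\mathbf u,W)$, where $\mathbf u=(a,s,\nu,\tau,\tilde a,\tilde s,\tilde\nu,\tilde\tau)$ and

$$\Gamma(\mathbf u,z)=\frac1{\tilde\tau}\Big[\tilde G^{-1}\Big(\frac{a+(s-a)G(\nu+\tau z)-\tilde a}{\tilde s-\tilde a}\Big)-\tilde\nu\Big].$$

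This function is analytic near the range of $(\mathbf u,W)$. Put $\Gamma_i(x)=\partial_z^i\Gamma(\mathbf u(x),W(x))$. These functions are continuous, and $\Gamma_1>0$.

By (3), $\rho(x)=N_x(\tilde W)=\Gamma_1(x)$ on $\mathcal D$. Thus the extension exists and equals $\Gamma_1$. Applying (3) to $\partial_z\Gamma$ gives

$$N_x\big(\rho-\Gamma_2(x)W\big)=0,\qquad\text{so}\qquad N_x(W-c\rho)=|1-c\,\Gamma_2(x)|\quad\text{for all }c.$$

By (4), $\Gamma_2=0$ on $\mathcal D$, hence everywhere. If $\Gamma_i\equiv0$, then (3) gives $|\Gamma_{i+1}(x)|=N_x(\Gamma_i)=0$ on $\mathcal D$. By induction, $\Gamma_i\equiv0$ for all $i\ge2$.

*Conclusion.* Fix $x$. By analyticity, $\Gamma(\mathbf u(x),z)=z_0+z_1z$ for $z$ near $W(x)$, with $z_1>0$. So, with all functions evaluated at $x$,

$$a+(s-a)G(\nu+\tau z)=\tilde a+(\tilde s-\tilde a)\,\tilde G\big(\tilde\nu+\tilde\tau(z_0+z_1z)\big)$$

on an interval. Both sides are analytic on $\mathbb R$, so they agree for all $z$. Letting $z\to-\infty$ gives $a=\tilde a$, and letting $z\to+\infty$ gives $s=\tilde s$. Then $t=\tilde t$ by (1). The required set is

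$$T=\bigcup_\Pi\bigcap_{\tilde\Pi}\big(A(\Pi,\tilde\Pi)\cap B(\tilde\Pi,\Pi)\big).\qquad∎$$

**Proof of Theorem 1, part 2.** By the zero–one law, $W$ is almost surely $C^\alpha$ on some fixed ball. Let $\phi\ge0$ be a nonzero smooth function with compact support in that ball. Put $\tilde t=G(\nu+\phi+\tau W)$ and $\tilde s=a+(s-a)t/\tilde t$. Then $\tilde s\in C^\alpha$, $a<\tilde s\le s$, and $h$ is unchanged. ∎

**Proof of Corollary 2.** The proof of part 1 above did not use $s\le1$. When $a=0$, the annotated examples have density $st/P(l=1)$ with respect to the law of $X$. When $X$ has density $p$, they have Lebesgue density $pst/P(l=1)$. This gives claims 1 and 2.

For claim 3, use inner regularity to replace $T$ by a $\sigma$-compact subset of full measure under every prior. By the Arzelà–Ascoli theorem, the model is then an increasing union of uniformly compact sets $\mathcal K_i$. Call a triple with regression function $h'$ acceptable if

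$$\sup_{\text{boxes }R}\Big|\frac1n\sum_{j\le n}(l_j-h'(X_j))\mathbf 1_R(X_j)\Big|<n^{-1/3}.$$

Boxes cut out polynomially many subsets of the sample. So by Hoeffding's inequality and the Borel–Cantelli lemma, the true triple is eventually acceptable. Output an acceptable triple from the first $\mathcal K_i$ that contains one, choosing from a countable dense subset for measurability. The outputs eventually stay in a fixed compact set. By the strong law, any limit point has $E[(h-h')(X)\mathbf 1_R(X)]=0$ for all rational boxes. Thus $h'=h$, and the limit point is the true triple. ∎

### A.2 Tools for the Gaussian Model

We write $A\lesssim B$ for $A\le CB$. We write $A\preceq B$, or $A=\tilde O(B)$, for $|A|\le n^{o(1)}B$. All bounds are uniform over $\mathcal A$, candidates and cubes, and $n$ is large. The letter $c$ denotes a positive constant that may change. An event is *overwhelming* if its failure probability is smaller than every power of $1/n$.

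Definition (2) gives

$$n\delta_0^d\epsilon^2\ge1,\qquad\delta^{\alpha-\beta}\le\epsilon,\qquad(\delta/r)^d\lesssim\epsilon^2,\qquad n^2\delta^{4\beta+d}r^d\epsilon^2\gtrsim1.\tag{5}$$

We use the standard product and composition inequalities, which follow from interpolation of Hölder norms (Hörmander, 1976, Appendix A). For $0<\gamma\le m$ and possibly vector-valued $F$,

$$\begin{aligned}\|F_1F_2\|_{C^\gamma}&\lesssim\|F_1\|_\infty\|F_2\|_{C^\gamma}+\|F_2\|_\infty\|F_1\|_{C^\gamma},\\ \|\Phi(F)\|_{C^\gamma}&\lesssim\|\Phi\|_{C^m}(1+\|F\|_\infty)^m(1+\|F\|_{C^\gamma}).\end{aligned}\tag{6}$$

For $\varrho\le1$, measure the size of $F$ at scale $\varrho$ by

$$|F|_\varrho=\inf_H\big\{\|F-H\|_\infty+\varrho^m\|H\|_{C^m}\big\}.$$

**Lemma 6.** *We have $|F|_\varrho\le\|F\|_\infty$, and $|F|_\varrho\lesssim\varrho^\gamma\|F\|_{C^\gamma}$ for $\gamma\le m$. Moreover,*

$$\begin{aligned}\|F-K_\varrho*F\|_\infty+\|\psi_\varrho*F\|_\infty&\lesssim|F|_\varrho,\\ |F_1F_2|_\varrho&\lesssim\|F_1\|_\infty|F_2|_\varrho+\|F_2\|_\infty|F_1|_\varrho,\\ |\Phi(F)|_\varrho&\lesssim\|\Phi\|_{C^m}(1+\|F\|_\infty)^m(\varrho^m+|F|_\varrho).\end{aligned}$$

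**Proof.** For the first two claims take $H=0$ and $H=K_\varrho*F$. The third follows from Taylor's formula for $H$ and the vanishing moments. For the last two, choose approximants within a factor two of optimal, so that $\|H\|_\infty\le3\|F\|_\infty$. Then apply (6) to $H_1H_2$ and to $\Phi(H)$. ∎

Let $S_\varrho$ denote projection onto the frequencies $|k|\le1/\varrho$.

**Lemma 7.**

1. *For fixed $\gamma>\beta$, the variables $\varrho^{-\beta}\|f-S_\varrho f\|_\infty$, $\varrho^{\gamma-\beta}\|S_\varrho f\|_{C^\gamma}$ and $\varrho^{-\beta}|f|_\varrho$ have sub-Gaussian norm $O(\sqrt{\log(2/\varrho)})$. For $\beta_0=\min(\beta,1)/2$, the variable $\|f\|_{C^{\beta_0}}$ is sub-Gaussian.*
2. *For small $\varrho$, $V_\varrho\asymp\varrho^{2\beta}$. For any cube $Q$, including the whole torus, with overwhelming probability*
$$\operatorname{avg}_Q(\psi_\varrho*f)^2=V_\varrho\Big(1+\tilde O\big((\varrho^d/|Q|)^{1/2}\big)\Big).$$

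**Proof.** The part of $f$ in a dyadic shell $|k|\asymp N$ has pointwise variance $O(N^{-2\beta})$. Bernstein's inequality for trigonometric polynomials bounds its uniform norm by twice its maximum over a grid of $O(N^d)$ points. That norm therefore has sub-Gaussian norm $O(N^{-\beta}\sqrt{\log2N})$. The $C^\gamma$ norm is at most $O(N^\gamma)$ times larger. Summing over shells gives claim 1, with $H=S_\varrho f$ for the bound on $|f|_\varrho$.

For claim 2, $V_\varrho=\sum_k\mu_k|\hat\psi(\varrho k)|^2$. We have $|\hat\psi(\xi)|\lesssim\min(|\xi|^m,1)$, and $|\hat\psi|$ is bounded below on some open set. This gives $V_\varrho\asymp\varrho^{2\beta}$. If $C_\varrho$ is the covariance function of $\psi_\varrho*f$, the average has variance

$$\frac2{|Q|^2}\iint_{Q\times Q}C_\varrho(x-x')^2\le\frac2{|Q|}\sum_k\mu_k^2|\hat\psi(\varrho k)|^4\lesssim\frac{\varrho^{4\beta+d}}{|Q|}.$$

A centered Gaussian quadratic form has exponential tails on the scale of its standard deviation. ∎

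### A.3 Proof of the Upper Bounds in Theorems 3 and 4

The loss is bounded, so it suffices to work on overwhelming events. Fix $f$ such that $\|f\|_{C^{\beta_0}}\le(\log n)^{0.6}$ and the bounds of Lemma 7 hold, up to $n^{o(1)}$, for all cubes and at the finitely many scales used below. This event does not involve $(p,s)$. On it, $2b\le t\le1-2b$, and $\zeta=\psi_\delta*f/\sqrt{V_\delta}$ satisfies

$$\|\zeta\|_\infty\preceq1,\qquad\operatorname{avg}_Q\zeta^2=1+\tilde O(\epsilon).\tag{7}$$

We will compose with functions built from exponentials, logarithms and quotients. Their arguments stay at distance at least $n^{-o(1)}$ from every singularity, and $e^{\|f\|_\infty}\preceq1$. After multiplication by a cutoff, each such function has $C^{m}$ norm $\preceq1$. We call these functions *tame*.

**The pilot estimate.** Lemmas 6 and 7 give $|\lambda|_\varrho\preceq\varrho^\beta$ for $\varrho\in\{\delta,\delta_0\}$. So the bias of $\hat\lambda$ is $\tilde O(\epsilon)$. Bernstein's concentration inequality on a grid of polynomial size shows that, with overwhelming probability, the derivatives of order $i\le m$ of $\hat\lambda-K_{\delta_0}*\lambda$ are

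$$\preceq\delta_0^{-i}(n\delta_0^d)^{-1/2}\le\delta_0^{-i}\epsilon.$$

Hence $|\hat\lambda-K_{\delta_0}*\lambda|_\delta\preceq\epsilon\min\{1,(\delta/\delta_0)^m\}\le\delta^\beta$. Also $|K_{\delta_0}*\lambda|_\delta\lesssim|\lambda|_\delta$. We conclude that

$$\|\hat\lambda-\lambda\|_\infty\preceq\epsilon,\qquad|\hat\lambda|_\delta\preceq\delta^\beta.\tag{8}$$

From now on we condition on batch $0$. For a candidate $w'$, define

$$v=\frac{w'}w-1,\qquad D=\|v\|_\infty,\qquad t'=\frac\lambda{w'},\qquad\rho=\frac{1-t}{1-t'}.$$

Direct calculation gives

$$\rho-1=-\frac{t'}{1-t'}\,v,\qquad\Big(\frac1\rho-1\Big)e^{-f}=1-\frac w{w'}.\tag{9}$$

Since $\|v\|_{C^\alpha}\lesssim1$, interpolation gives

$$|v(x)-v(x')|\lesssim(D+\epsilon)\Big(\frac{|x-x'|}{(D+\epsilon)^{1/\alpha}}\Big)^{\min(\alpha,1)}.\tag{10}$$

Let $\ell_{w'}$ be the density of the conditional mean of $M_i(w')$. It is the first-order Taylor approximation of $\operatorname{logit}(\lambda/w')$ around $\hat\lambda$.

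**Lemma 8.** *Suppose that $\|w'\|_{C^\alpha}\lesssim1$, $w'\gtrsim1$ and $b/2\le\hat\lambda/w'\le1-b/2$. Then*

$$\|\psi_\delta*\ell_{w'}-\rho\,(\psi_\delta*f)\|_\infty\preceq\delta^\beta(\epsilon+Dn^{-c}).$$

**Proof.** Put $f'=\operatorname{logit}t'$. Taylor's formula gives $\ell_{w'}-f'=(\lambda-\hat\lambda)^2R(\lambda,\hat\lambda,w')$ with $R$ tame. By (8) and Lemma 6, $|\ell_{w'}-f'|_\delta\preceq\epsilon\delta^\beta$. So it suffices to treat $f'$.

We have $f'=f+A(v,f)$, where

$$A(v,z)=-\log\big(1+v(1+e^z)\big)=v\,A_0(v,z).$$

The function $A_0$ is tame because $1+v(1+e^f)=(1+v)/\rho\gtrsim b$. Also $\partial_zA(v,f)=\rho-1$. By (5), (10) and the Hölder bound on $f$, the oscillation of $\rho$ over distance $\delta$ is $\preceq(D+\epsilon)n^{-c_0}$ for some $c_0>0$.

Let $\delta_1=n^{c_1}\delta$, where $c_1>0$ is so small that $\beta c_1<c_0$ and $\delta_1^{2\beta}\le\delta^\beta n^{-c}$. Split $f=g+Z$ with $g=S_{\delta_1}f$. Then $\|Z\|_\infty\preceq\delta_1^\beta$ and $\|g\|_{C^\alpha}\preceq\delta_1^{\beta-\alpha}$. Expanding $A(v,g)$ around $f$ gives

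$$f'=f+A(v,g)+(\rho-1)Z+\tilde O(D\delta_1^{2\beta}).$$

By (6), $\|A(v,g)\|_{C^\alpha}\preceq1+D\delta_1^{\beta-\alpha}$. Therefore

$$\|\psi_\delta*A(v,g)\|_\infty\preceq\delta^\alpha+D\delta^\beta n^{-c_1(\alpha-\beta)},\qquad\|\psi_\delta*g\|_\infty\preceq\delta^\beta n^{-c_1(\alpha-\beta)}.$$

The oscillation bound on $\rho$ gives

$$\psi_\delta*\big((\rho-1)Z\big)=(\rho-1)(\psi_\delta*f-\psi_\delta*g)+\tilde O\big((D+\epsilon)n^{-c_0}\delta_1^\beta\big).$$

Add these estimates, using $|\rho-1|\preceq D$ and $\delta^\alpha\le\epsilon\delta^\beta$. ∎

**Lemma 9.** *With overwhelming probability, for all admissible $w'$ and all $Q$,*

$$\hat E_Q(w')/V_\delta=\operatorname{avg}_Q(\rho^2\zeta^2)+\tilde O(\epsilon+Dn^{-c}).$$

**Proof.** Let $\chi$ be a smooth cutoff at scale $r$ that equals one on the doubled cube $2Q$ and is supported in $3Q$. Put $w''=w'+\chi(w'_Q-w')$. On $3Q$, the derivatives of order $i<\alpha$ of $w'_Q-w'$ are $O(r^{\alpha-i})$. Hence $\|w''\|_{C^\alpha}\lesssim1$ and $\|w''-w'\|_\infty\lesssim\epsilon$. So Lemma 8 applies to $w''$, whose $\rho$ and $D$ differ from those of $w'$ by $\tilde O(\epsilon)$. Since $\delta\ll r$, we may replace $w'_Q$ by $w''$ in the statistic.

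Write $\psi_\delta*M_i(w'')=\psi_\delta*\ell_{w''}+Y_i$, where the $Y_i$ are independent and centered. Each term under the median has mean $\operatorname{avg}_Q(\psi_\delta*\ell_{w''})^2$. By Lemma 8 and (7), this mean has the asserted expansion.

The weight $1/\hat\lambda+1/(w''-\hat\lambda)$ is $\tilde O(1)$. So $EY_i(x)^2\preceq1/(n\delta^d)$, and Young's inequality gives, for fixed $F$,

$$E\big(\operatorname{avg}_QFY_i\big)^2\preceq\frac{\operatorname{avg}_QF^2}{nr^d}.$$

Apply this with $F=\psi_\delta*\ell_{w''}$, and conditionally with $F$ equal to the other noise term. Each term under the median then has variance

$$\preceq\frac{\delta^{2\beta}}{nr^d}+\frac1{n^2r^d\delta^d}\lesssim\epsilon^2\delta^{4\beta},$$

by the last two relations in (5). By Chebyshev's and Hoeffding's inequalities, the median is within $\tilde O(\epsilon V_\delta)$ of the mean with probability $1-e^{-cB}$. There are only polynomially many distinct pairs $(Q,w'_Q)$, so a union bound finishes the proof. ∎

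**Proof of the upper bound in Theorem 3.** The element of $\mathcal W$ nearest to $w$ is admissible and has $D\lesssim\epsilon$. By Lemma 9, (7) and (9), its criterion in step 4 is $\tilde O(\epsilon V_\delta)$. The same holds for the minimizer. Thus, for $w'=\hat w$,

$$\max_Q\big|\operatorname{avg}_Q\big((\rho^2-1)\zeta^2\big)\big|\preceq\epsilon+Dn^{-c}.$$

Suppose that $D\ge C\epsilon$ for a large constant $C$, and let $Q$ contain a maximizer of $|v|$. By (10), $v$ has constant sign on $Q$ and $|v|\ge D/2$ there. By (9), $\rho^2-1$ has constant sign on $Q$ and modulus at least $bD/4$. With (7), this gives $D\preceq\epsilon+Dn^{-c}$.

In every case, then, $D\preceq\epsilon$. By (8), $\|\hat t-t\|_\infty\preceq\epsilon$ with overwhelming probability. ∎

**Proof of Theorem 4.** The minimal criterion is again $\tilde O(\epsilon V_\delta)$. So for $w'=\hat w$, the averages $\operatorname{avg}_Q(\rho^2\zeta^2)$ agree across cubes up to $O(n^{-c})$. The function $\rho\ge b$ oscillates by $O(n^{-c})$ on each cube. By (7), it follows that $1/\rho-1=\gamma_0+O(n^{-c})$ uniformly, for some number $\gamma_0$. By (9),

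$$\gamma_0e^{-f}=1-w/\hat w+O(n^{-c_2})$$

for a fixed $c_2>0$. Apply $|\cdot|_\varrho$ with $\varrho=n^{-c_2/\alpha}$. This gives $|\gamma_0|\,|e^{-f}|_\varrho\lesssim\varrho^\alpha$. On the other hand, Lemmas 6 and 7 give

$$\varrho^\beta\lesssim\|\psi_\varrho*f\|_2\lesssim|f|_\varrho\preceq\varrho^m+|e^{-f}|_\varrho .$$

Hence $|\gamma_0|\preceq\varrho^{\alpha-\beta}$. It follows that $\|1-w/\hat w\|_\infty\le n^{-c}$, and (8) finishes the proof. ∎

### A.4 Proof of the Lower Bound in Theorem 3

We take $p\equiv1$ and may assume $0\le\hat t\le1$.

We use the van Trees inequality along a vector field (Gill and Levit, 1995). Let $\vartheta$ be a finite-dimensional parameter with density $\pi$. Let $\mathcal L$ be the likelihood of $(l_1,\dots,l_n)$, $J$ a real target, and $\mathcal V$ a vector field in $\vartheta$. These three may also depend on variables independent of $\vartheta$, including the $X_i$. Every bounded estimator satisfies

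$$E(\hat J-J)^2\ge\frac{(E\,\mathcal VJ)^2}{I_{\rm data}+I_{\rm prior}},\qquad I_{\rm data}=E(\mathcal V\log\mathcal L)^2,\quad I_{\rm prior}=E\Big(\frac{\operatorname{div}(\pi\mathcal V)}\pi\Big)^2.\tag{11}$$

To see this, integrate $(\hat J-J)\operatorname{div}(\pi\mathcal L\mathcal V)$ by parts and apply the Cauchy–Schwarz inequality. The cross term vanishes because the score has conditional mean zero. There are no boundary terms below: each coordinate of $\vartheta$ is Gaussian or has a density that vanishes at its endpoints, and all functions grow at most exponentially.

The next lemma shows that a change which preserves the law of each single annotation has information controlled by pairs of annotations.

**Lemma 10.** *Let $Z$ be a centered Gaussian vector with covariance $\Sigma$. Given $Z$, let the $l_i$ be independent Bernoulli variables with means $H_i(Z_i)\in(0,1)$. Let the smooth functions $H_i$ depend on a real parameter, with bounded smooth parameter derivatives $\dot H_i$. Suppose that $|H_i'|\le1$, $|\dot H_i'|\le a_i$ and $E\dot H_i(Z_i)=0$. Put $\omega_i=H_i(Z_i)(1-H_i(Z_i))$. Then the Fisher information of $l$ is at most*

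$$2\sum_{i\ne j}a_i^2\,\Sigma_{ij}^2\,E\frac1{\omega_i\omega_j}.$$

**Proof.** Let $F$ be a function on $\{0,1\}^n$, extended multilinearly, and write $H=(H_i(Z_i))_i$. Then $EF(l)=EF(H)$. Its parameter derivative is

$$\sum_iE\big[\dot H_i(Z_i)\,\partial_iF(H)\big]=\sum_i\operatorname{Cov}\big(\dot H_i(Z_i),\partial_iF(H)\big).$$

The Gaussian covariance identity (Houdré et al., 1998) states that

$$\operatorname{Cov}(A(Z),B(Z))=\int_0^1E\big[\nabla A(Z^u)^\top\Sigma\,\nabla B(Z)\big]\,du,$$

where $Z^u=uZ+\sqrt{1-u^2}Z'$ and $Z'$ is an independent copy of $Z$. Since $\partial_i^2F=0$, the derivative has modulus at most $\sum_{i\ne j}a_i|\Sigma_{ij}|\,E|\partial_i\partial_jF(H)|$.

Given $Z$, the variables $(l_i-H_i)(l_j-H_j)/\sqrt{\omega_i\omega_j}$, $i<j$, are orthonormal. The coefficients of $F(l)$ on them are $\sqrt{\omega_i\omega_j}\,\partial_i\partial_jF(H)$. Bessel's inequality gives

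$$E\sum_{i\ne j}\omega_i\omega_j\big(\partial_i\partial_jF(H)\big)^2\le2EF(l)^2 .$$

By Cauchy–Schwarz, the squared derivative is at most $EF(l)^2$ times the asserted bound. Now take $F$ to be the score, for which both the derivative and $EF(l)^2$ equal the information. ∎

We divide the proof into three cases. Write $f_k=\langle f,e_k\rangle$.

**Case 1: $\kappa=2+d/\beta$.** Take $s\equiv1$, which is supervised learning. Apply (11) with $\vartheta=f_k$, $\mathcal V=\partial_{f_k}$ and $J=\langle t,e_k\rangle$. Stationarity gives $E\mathcal VJ=E\sigma'(f(0))\gtrsim1$. Also $I_{\rm data}\le n/4$ and $I_{\rm prior}=1/\mu_k$. Summing over $|k|\le n^{1/(2\beta+d)}$ gives $\mathcal R_n\gtrsim n^{-2\beta/(2\beta+d)}$.

**Common setup for the other cases.** Suppose now that $\kappa>2+d/\beta$, so that $n^2\delta^{4\beta+d}r^d\epsilon^2\asymp1$. Fix a small $\iota>0$ and put $\eta=n^{-\iota}\epsilon$. It suffices to show $\mathcal R_n\gtrsim\eta^2$.

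Let $\phi_Q$ be a fixed smooth bump with values in $[0,1]$, rescaled to have support inside $Q$. Let the $\theta_Q$ be independent of each other and of $f$, with density $\cos^2(\pi\theta/2)$ on $[-1,1]$. Put $\Theta=\eta\sum_Q\theta_Q\phi_Q$. Then $\|\Theta\|_{C^\alpha}\lesssim n^{-\iota}$. Write $S=S_\delta$, $g=Sf$ and $Z=f-g$. The fields $g$ and $Z$ are independent and stationary. The parameter is $\vartheta=(\theta,g)$.

For each $Q$ we will use a target $J=\langle t_*,\phi_Q\rangle$, where $t_*$ is $t$ or $\sigma(g)$. We will construct a field with

$$|E\mathcal VJ|\gtrsim\eta r^d,\qquad I_{\rm data}+I_{\rm prior}\lesssim1.\tag{12}$$

The $r^{-d}$ bumps are orthogonal and have $\|\phi_Q\|_2^2\asymp r^d$. So (11), (12) and Bessel's inequality give $E\|\hat t-t_*\|_2^2\gtrsim\eta^2$.

**Case 2: $q=2/d+1/\alpha$.** Here $(\delta/r)^d\asymp\epsilon^2$ and $n\delta^{2\beta+d}=1$. Take $s=e^\Theta/2$, which is allowed by $\mathcal A$, and $t_*=t$. Set

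$$U=-\eta\phi_Q(1+e^f),\qquad U_k=\langle U,e_k\rangle,\qquad\mathcal V=\partial_{\theta_Q}+\sum_{|k|\le1/\delta}U_k\,\partial_{f_k}.$$

Since $(1-t)U=-\eta\phi_Q$, we have $\mathcal V\log h=-(1-t)(U-SU)$.

Choose $C$ such that $|\hat K(\xi)|\le1/2$ for $|\xi|\ge C$. Then $\|U-S_\varrho U\|_2\le2\|U-K_{C\varrho}*U\|_2$. For $\varrho\le r$, the last function is supported on a set of measure $O(r^d)$. The variable $e^{\|f\|_\infty}$ has all moments, so Lemmas 6 and 7 give

$$E\|U-S_\varrho U\|_2^2\lesssim r^dE|U|_\varrho^2\preceq\eta^2r^d\big(\varrho^{2\beta}+(\varrho/r)^{2m}\big),\qquad\delta\le\varrho\le r.\tag{13}$$

At $\varrho=\delta$ this is $\preceq\eta^2r^d\delta^{2\beta}$, by the choice of $m$. Since $Et(x)=1/2$,

$$E\mathcal VJ=E\int\phi_Q\,t(1-t)\,SU=-\frac\eta2\|\phi_Q\|_2^2+\tilde O(\eta r^d\delta^\beta).$$

Since $h\le3/4$,

$$I_{\rm data}=nE\int\frac h{1-h}(\mathcal V\log h)^2\preceq n\eta^2r^d\delta^{2\beta}\asymp n^{-2\iota}.$$

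The coordinate $\theta_Q$ contributes a constant to $I_{\rm prior}$. For the other coordinates, the formula for the second moment of a Gaussian divergence (Nualart, 2006, Section 1.3) gives

$$E\Big[\sum_k\Big(\partial_{f_k}U_k-\frac{f_kU_k}{\mu_k}\Big)\Big]^2=E\sum_k\frac{U_k^2}{\mu_k}+E\sum_{k,k'}\partial_{f_{k'}}U_k\;\partial_{f_k}U_{k'},$$

with all frequencies at most $1/\delta$. Splitting the first sum into $|k|\le1/r$ and dyadic shells, and using (13), bounds it by $\tilde O(\eta^2r^{-2\beta}+\eta^2(r/\delta)^d)$. The second sum equals

$$\eta^2E\sum_{k,k'}\langle\phi_Qe^fe_k,e_{k'}\rangle^2\lesssim\eta^2\delta^{-d}E\|\phi_Qe^f\|_2^2\lesssim\eta^2(r/\delta)^d.$$

Both are $O(1)$. This proves (12).

**Case 3: $q=1/(\alpha-\beta)$.** Here $\delta^{\alpha-\beta}=\epsilon$. Since $1+d/(2\alpha)\le dq/2$, we have $(2\beta+d)/\beta<\kappa\le(2\beta+d)q$. Thus $\beta q>1$, and for small $\iota$,

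$$E\|t-\sigma(g)\|_2^2\le E\|Z\|_2^2\lesssim\delta^{2\beta}=o(\eta^2).$$

So we may take $t_*=\sigma(g)$. Let $\bar\sigma(z)=E\sigma(z+Z(0))$, and let the annotator depend on the concept through

$$s=\frac{\bar\sigma(g-S\Theta)}{2\,\bar\sigma(g)}.$$

We first check that this is allowed. For every $j$ we have $\|\Theta\|_{C^j}\le C_j\eta r^{-j}$, and $\delta/r\le n^{-c}$. Hence $\Theta-S\Theta$ is smaller than every power of $1/n$ in $C^\alpha$, and the same holds for $\phi_Q-S\phi_Q$. All derivatives of $\log\bar\sigma$ of positive order are bounded, because $|\sigma^{(j)}|\le C_j\sigma$. Now

$$\log(2s)=-S\Theta\int_0^1(\log\bar\sigma)'(g-uS\Theta)\,du .$$

So $1/4\le s\le3/4$ always. By (6) and Lemma 7, on an overwhelming event that depends only on $g$,

$$\|\log(2s)\|_{C^\alpha}\preceq n^{-\iota}+\eta\delta^{\beta-\alpha}=2n^{-\iota}.$$

On that event $(1,s)\in\mathcal A$. Its complement contributes $o(\eta^2)$ to the risk.

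Let $\mathcal V$ be the constant field that moves $\theta_Q$ at unit speed and $g$ with velocity $\eta S\phi_Q$. Then

$$E\mathcal VJ=\eta\,E\sigma'(g(0))\,\|S\phi_Q\|_2^2\asymp\eta r^d,$$

$$I_{\rm prior}\lesssim1+\eta^2\sum_k\frac{\langle\phi_Q,e_k\rangle^2}{\mu_k}\lesssim1+\eta^2r^{-2\beta}\lesssim1 .$$

For $I_{\rm data}$, integrate $Z$ out of the likelihood. Condition on $\vartheta$ and the $X_i$, and apply Lemma 10 with $Z_i=Z(X_i)$ and $H_i(z)=s(X_i)\,\sigma(g(X_i)+z)$.

The field leaves $g-S\Theta$ fixed, so it also fixes $EH_i(Z_i)=\frac12\bar\sigma\big((g-S\Theta)(X_i)\big)$. Thus $E\dot H_i(Z_i)=0$. Explicitly, with functions evaluated at $X_i$,

$$\dot H_i(z)=\eta\,(S\phi_Q)\,s\,\Big[\sigma'(g+z)-\sigma(g+z)\frac{\bar\sigma'(g)}{\bar\sigma(g)}\Big].$$

So we may take $a_i=\eta|S\phi_Q(X_i)|$. Also $1/\omega_i\le16(1+e^{-f(X_i)})$, which has bounded moments under the prior. The covariance function $C_Z$ of $Z$ satisfies $\|C_Z\|_2^2=\sum_{|k|>1/\delta}\mu_k^2\lesssim\delta^{4\beta+d}$. Averaging over the prior and the uniform design gives

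$$I_{\rm data}\lesssim n^2\eta^2\|S\phi_Q\|_2^2\,\|C_Z\|_2^2\lesssim n^2\eta^2r^d\delta^{4\beta+d}\asymp n^{-2\iota}.$$

This proves (12).

Since $\iota$ was arbitrarily small, $\mathcal R_n\ge n^{-2/\kappa-o(1)}$ in all three cases. ∎
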